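# A short proof of the rate of convergence of adaptive surrogate quantile estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)$ be the outcome of a simulation model with random input $X$, and let finitely many fixed surrogates of $m$ be given. Kohler and Krzyżak select the surrogate with the smallest maximal error on a sample of size $n$ and use it to estimate a quantile of $Y$ by Monte Carlo. Suppose that $Y$ has a density which is positive and continuous at the quantile, and that the number of surrogates is polynomially bounded in $n$. Their main theorem states that the error is then, in probability, at most of the order of the best supremum norm error plus a Monte Carlo term, a truncation term and $\log(n)/n$, provided that these terms tend to zero. We give a short, self-contained proof by a first moment argument. It yields an explicit inequality for every sample size and does not require the supremum norm error to tend to zero.

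*AMS classification:* Primary 62G05; secondary 62G20.

*Key words and phrases:* First moment method, model selection, quantile estimation, surrogate models.

## 1 Introduction

Let $X,X_1,X_2,\dots$ be independent and identically distributed $\mathbb R^d$-valued random variables, let $m:\mathbb R^d\to\mathbb R$ be measurable, and let $G(y)=\mathbf P\{m(X)\le y\}$. For a fixed $\alpha\in(0,1)$ we want to estimate

$$q=\inf\{y\in\mathbb R: G(y)\ge\alpha\}.$$

When evaluations of $m$ are expensive, one can replace $m$ by a cheap approximation, called a surrogate, and compute the empirical quantile of a large number of its values. Rates of convergence of such estimates were derived in Enss et al. (2016). Cheap approximations can also be used for variance reduction (cf., e.g., Cannamela, Garnier and Iooss (2008)).

Kohler and Krzyżak (2018) choose the surrogate from the data. Let $K_n\subseteq\mathbb R^d$ be a measurable set, let $\mathcal P_n$ be a nonempty finite set, let $m_{n,p}:\mathbb R^d\to\mathbb R$ $(p\in\mathcal P_n)$ be measurable functions, and let $N_n\in\mathbb N$. All of these are nonrandom. Set $m_n=m_{n,\hat p}$, where

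$$\hat p=\arg\min_{p\in\mathcal P_n}\ \max_{1\le i\le n,\ X_i\in K_n}|m_{n,p}(X_i)-m(X_i)|, \tag{1}$$

and estimate $q$ by

$$\hat q_n=\inf\{y\in\mathbb R:\hat G_n(y)\ge\alpha\},\qquad \hat G_n(y)=\frac1{N_n}\sum_{i=1}^{N_n}I_{\{m_n(X_{n+i})\le y\}}. \tag{2}$$

Denote the best supremum norm error by

$$\beta_n=\min_{p\in\mathcal P_n}\ \sup_{x\in K_n}|m_{n,p}(x)-m(x)|.$$

Their main result (Theorem 2 there) assumes that $m(X)$ has a density which is positive and continuous at $q$, that $\beta_n\to0$, and that

$$N_n\to\infty,\qquad \mathbf P_X(K_n^c)\to0,\qquad |\mathcal P_n|/n^r\to0\quad\text{for some }r>0. \tag{3}$$

Its conclusion is

$$|\hat q_n-q|=O_{\mathbf P}\left(\frac1{\sqrt{N_n}}+\beta_n+\mathbf P_X(K_n^c)+\frac{\log n}{n}\right). \tag{4}$$

The original proof, the only one known to us, rests on four lemmas. It constructs a separate error threshold for each surrogate by repeated doubling. It then compares the distribution functions of $m_n(X)$ and $m(X)$, applies the Dvoretzky–Kiefer–Wolfowitz inequality, and uses a local upper bound on the density to approximate $G$ uniformly near $q$. A three-step argument converts this into (4).

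In this paper we obtain (4) from two observations. First, the single nonrandom threshold $\beta_n$ works for all surrogates, and a new point violates it with probability at most $\mathbf P_X(K_n^c)+(\log|\mathcal P_n|)/n$. Second, $\hat q_n$ can be far from $q$ only if many Monte Carlo points violate this threshold or if one of two binomial proportions is far from its mean. Taking expectations finishes the argument. No doubling, uniform approximation or concentration theorem is needed, and the distribution function of $m_n(X)$ does not appear.

The individual tools are known. The first observation adapts the Occam's razor argument of Blumer et al. (1987), whose basic calculation also occurs in Lemma 1 of Kohler and Krzyżak (2018). We combine it with the usual passage from an exponential moment to a mean (cf., e.g., Section 2.5 in Boucheron, Lugosi and Massart (2013)). Validation by the largest observed error was studied in Tempo, Bai and Dabbene (1997), and for finite families in Theorem 1 of Karg, Alamo and Lucia (2021) and Theorem 4.1 of Mirasierra et al. (2021). The last two results imply the tail bound (6) below, which we therefore do not claim as new. Locating a sample quantile by looking at two points is classical (cf., e.g., Theorem 2.3.2 in Serfling (1980)). The comparison of $m_n$ with $m$ on the same Monte Carlo points is used in Enss et al. (2016), and (9) below is an empirical counterpart of Lemma 2 in Kohler and Krzyżak (2018). Our contribution is to combine these ideas into the single first moment inequality (7).

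We use the following conventions. $\mathbf P_X$ is the distribution of $X$, and $\log$ is the natural logarithm. A maximum or supremum over the empty set is zero, and ties in (1) are broken by any measurable rule based on $X_1,\dots,X_n$. We write $U_n=O_{\mathbf P}(V_n)$ if $\limsup_{n\to\infty}\mathbf P\{U_n>c\cdot V_n\}$ tends to zero as $c\to\infty$.

Section 2 contains the statements and Section 3 their proofs.

## 2 Main results

Both theorems concern the setting of (1) and (2). Assumptions on $G$ and asymptotic conditions are imposed only where they are stated.

### 2.1 The error of the selected surrogate

For $p\in\mathcal P_n$ define the nonrandom set

$$S_p=\{x\in K_n:|m_{n,p}(x)-m(x)|>\beta_n\}.$$

Thus $S_{\hat p}$ is the part of $K_n$ on which the error of $m_n$ exceeds $\beta_n$. Its measure $\mathbf P_X(S_{\hat p})$ is a function of $X_1,\dots,X_n$.

**Theorem 1.** *Define $\hat p$ by (1). Then for every $n\in\mathbb N$*

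$$\mathbf E\,\mathbf P_X(S_{\hat p})\le\frac{\log|\mathcal P_n|}{n}, \tag{5}$$

*and for every $r>0$*

$$\mathbf P\left\{\mathbf P_X(S_{\hat p})>r\cdot\frac{\log n}{n}\right\}\le\frac{|\mathcal P_n|}{n^r}. \tag{6}$$

**Remark 1.** If $|\mathcal P_n|/n^r\to0$, then (6) gives Theorem 1 of Kohler and Krzyżak (2018), with their threshold $2\beta_n$ lowered to $\beta_n$. For the quantile estimate we need only (5).

### 2.2 The error of the surrogate quantile estimate

Set

$$\epsilon_n=\frac1{\sqrt{N_n}}+\mathbf P_X(K_n^c)+\frac{\log|\mathcal P_n|}{n}$$

and, for $t>0$,

$$\Delta(t)=\min\{\alpha-G(q-t),\ G(q+t)-\alpha\}\ge0.$$

**Theorem 2.** *Define $\hat q_n$ by (1) and (2).*

**a)** *For every $n\in\mathbb N$ and every $t>0$,*

$$\Delta(t)\cdot\mathbf P\{|\hat q_n-q|>\beta_n+t\}\le\epsilon_n. \tag{7}$$

**b)** *If $G$ has a positive finite derivative at $q$ and $\epsilon_n\to0$, then*

$$|\hat q_n-q|=O_{\mathbf P}(\beta_n+\epsilon_n). \tag{8}$$

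*In particular, (4) holds whenever (3) is satisfied and $m(X)$ has a density which is positive and continuous at $q$.*

**Remark 2.** The surrogates may also be computed from training data independent of $X_1,X_2,\dots$, as long as they and $\beta_n$ depend measurably on these data. Indeed, (5)–(7) then hold conditionally on the training data, with nonrandom right-hand sides, and hence also unconditionally. Part b) uses only (7). This covers splitting of the sample, with $n$ denoting the size of the validation part.

**Remark 3.** As in the original theorem, the benchmark is the best supremum norm error. It cannot in general be replaced by the best quantile error, as formula (5) in the introduction of Kohler and Krzyżak (2018) might suggest. To see this, let $X$ be uniform on $K_n=[0,1]$, let $N_n=n^2$, and take

$$m(x)=x,\qquad m_{n,1}(x)=1-x,\qquad m_{n,2}(x)=x+n^{-1/2}.$$

The first surrogate gives a quantile error of order $O_{\mathbf P}(1/n)$, since $1-X$ is uniform. But (1) selects the second one whenever $|1-2X_1|>n^{-1/2}$, so $\hat q_n-q=n^{-1/2}+O_{\mathbf P}(1/n)$.

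## 3 Proofs

If $\beta_n=\infty$, then (5)–(7) are trivial, so in proving them we assume $\beta_n<\infty$.

### 3.1 Proof of Theorem 1

The minimal value in (1) is at most $\beta_n$, so none of $X_1,\dots,X_n$ lies in $S_{\hat p}$. Hence for each $p\in\mathcal P_n$

$$\mathbf P\{\hat p=p\}\le\mathbf P\{X_1\notin S_p,\dots,X_n\notin S_p\}=(1-\mathbf P_X(S_p))^n\le e^{-n\mathbf P_X(S_p)},$$

and therefore

$$\mathbf E\,e^{n\mathbf P_X(S_{\hat p})}=\sum_{p\in\mathcal P_n}\mathbf P\{\hat p=p\}\cdot e^{n\mathbf P_X(S_p)}\le|\mathcal P_n|.$$

Jensen's inequality gives (5), and Markov's inequality gives (6). $\square$

### 3.2 Proof of Theorem 2

**a)** Let

$$F_n(y)=\frac1{N_n}\sum_{i=1}^{N_n}I_{\{m(X_{n+i})\le y\}}\qquad\text{and}\qquad B_n=\frac1{N_n}\sum_{i=1}^{N_n}I_{\{X_{n+i}\in K_n^c\cup S_{\hat p}\}}.$$

At every Monte Carlo point not counted by $B_n$, the functions $m_n$ and $m$ differ by at most $\beta_n$. Thus

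$$\hat G_n(y-\beta_n)-B_n\le F_n(y)\le\hat G_n(y+\beta_n)+B_n\qquad(y\in\mathbb R). \tag{9}$$

By (2) and (9),

$$\begin{aligned}
\hat q_n<q-t-\beta_n\quad&\Longrightarrow\quad \alpha\le\hat G_n(q-t-\beta_n)\le F_n(q-t)+B_n,\\
\hat q_n>q+t+\beta_n\quad&\Longrightarrow\quad \alpha>\hat G_n(q+t+\beta_n)\ge F_n(q+t)-B_n.
\end{aligned}$$

Subtracting $G(q-t)$ in the first case and $G(q+t)$ in the second, we obtain

$$\Delta(t)\cdot I_{\{|\hat q_n-q|>\beta_n+t\}}\le B_n+|F_n(q-t)-G(q-t)|+|F_n(q+t)-G(q+t)|. \tag{10}$$

Each $X_{n+i}$ is independent of $\hat p$, so (5) gives

$$\mathbf EB_n=\mathbf P_X(K_n^c)+\mathbf E\,\mathbf P_X(S_{\hat p})\le\mathbf P_X(K_n^c)+\frac{\log|\mathcal P_n|}{n}.$$

For fixed $y$, the binomial proportion $F_n(y)$ has mean $G(y)$ and variance at most $1/(4N_n)$, so $\mathbf E|F_n(y)-G(y)|\le1/(2\sqrt{N_n})$. Taking expectations in (10) proves (7).

**b)** Since $G$ is continuous at $q$, we have $G(q)=\alpha$. Hence $\Delta(t)/t\to G'(q)>0$ as $t\downarrow0$. For fixed $c\ge1$, inequality (7) with $t=c\cdot\epsilon_n$ yields

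$$\limsup_{n\to\infty}\mathbf P\{|\hat q_n-q|>c\cdot(\beta_n+\epsilon_n)\}\le\lim_{n\to\infty}\frac{\epsilon_n}{\Delta(c\cdot\epsilon_n)}=\frac1{c\cdot G'(q)}.$$

Letting $c\to\infty$ proves (8).

Finally, if $m(X)$ has a density $g$ which is positive and continuous at $q$, then $G'(q)=g(q)>0$. Under (3) we have $\log|\mathcal P_n|\le r\log n$ for large $n$, so $\epsilon_n\to0$ and (8) implies (4). $\square$
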